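# Doubly-regularized Spectral Risk Minimization with Quadratic Losses at Nearly the Oracle Cost of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-regularized spectral risk minimization (SRM) combines a distribution shift regularization (DSR) on the weights with a non-differentiable regularization (NDR) on the parameters. The known guarantees of stochastic solvers deteriorate as the shift cost tends to zero. We show that this deterioration is avoidable for $n$ convex quadratic losses and a strongly convex objective with condition number $\kappa$.

Our first method uses uniformly sampled values and gradients. It reaches accuracy $\varepsilon$ with $\tilde{\mathcal O}((n+\sqrt{n\kappa_\sigma\kappa})\ln(1/\varepsilon))$ queries, where $\kappa_\sigma$ is $n$ times the largest spectral weight. Our second method also uses Gaussian sketches of the Hessians, which cost no more than gradients in least-squares problems. It needs $\tilde{\mathcal O}((n+\sqrt{n\kappa})\ln(1/\varepsilon))$ queries for every spectrum, including the maximum loss.

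Both bounds hold for every shift cost, including zero, and every convex NDR. They count queries and not arithmetic, since both methods solve convex subproblems on stored data. For every spectrum, the second bound is optimal up to logarithms among methods whose iterates stay in the span of the observed gradients.

## 1 Introduction

Spectral risk minimization weights $n$ losses $\ell(w)=(\ell_1(w),\dots,\ell_n(w))$ according to their ranks. Let $0\le\sigma_1\le\dots\le\sigma_n$ sum to one, and let $\mathcal P(\sigma)$ be the convex hull of the permutations of $\sigma$. The **doubly-regularized SRM model** of the PSG-SRM paper (Anonymous) is

$$\min_{w\in\mathbb R^d}F(w):=\mathcal R(\ell(w))+g(w),\qquad \mathcal R(l):=\max_{q\in\mathcal P(\sigma)}\{q^\top l-\nu D(q\|1_n/n)\}.\tag{1}$$

Here $\nu D$ is the DSR, $\nu\ge0$ is the shift cost, and $g$ is the NDR. The model includes the conditional value-at-risk (CVaR), extremiles, the exponential spectral risk measure (ESRM) and the maximum loss.

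A uniform spectrum gives empirical risk minimization (ERM). With condition number $\kappa$, ERM needs only $\mathcal O((n+\sqrt{n\kappa})\ln(1/\varepsilon))$ gradients (Lan & Zhou, 2018; Allen-Zhu, 2017). For other spectra, the known methods either pay polynomially in $1/\nu$, converge sublinearly, or make about $\sqrt\kappa$ full passes per digit. The PSG-SRM paper accordingly credits linear convergence to the DSR. We ask whether (1) can be solved at the cost of ERM with no help from the DSR.

We answer this for quadratic losses. The main example is $\ell_i(w)=\frac12\|X_iw-y_i\|^2$, where $X_i$ holds the data of a group, an environment or a client, as in federated SRM (Pillutla et al., 2024). A query then costs one pass over that group's data and $\mathcal O(d)$ words of communication.

There are two obstacles. **1.** When $\nu=0$, the optimal weights are discontinuous in the losses, so stale losses can give wrong weights arbitrarily close to the solution. **2.** When the spectrum is concentrated, one unqueried loss can determine the solution, and uniform sampling needs a full pass to find it.

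**Our contributions** are as follows.

**1.** We overcome the first obstacle with a table of tangent planes that is refreshed at random on logarithmically many time scales. For quadratic losses, it attains the ERM complexity up to logarithms whenever $\kappa_\sigma:=n\sigma_n$ is bounded. This covers CVaR, extremiles and ESRM with fixed parameters.

**2.** We overcome the second obstacle by sampling each loss according to its deviation from its tangent plane. Gaussian sketches make this possible without evaluating all the losses. With this additional oracle, the dependence on the spectrum disappears.

**3.** We show that the ERM lower bound for gradient-span methods applies to every spectrum and shift cost. We also extend both upper bounds to losses with stable Hessians, such as the multinomial logistic loss. The extension uses Hessian-vector products and loses a factor proportional to the radius of the initial sublevel set.

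Table 1: Query complexities, omitting logarithms of $n$ and $\kappa$. $G$ is a Lipschitz constant of the losses. For SOREL, $\varepsilon$ is an absolute squared distance and its logarithms are also omitted.

| Method | Losses | Shift cost | Queries |
|---|---|---|---|
| PROSPECT | smooth, Lipschitz | $\nu\gtrsim G^2/\mu$ | $(n+\kappa_\sigma\kappa)\ln\frac1\varepsilon$ |
| DRAGO | smooth, Lipschitz | $\nu>0$ | $(n+\kappa_\sigma\kappa+nG/\sqrt{\mu\nu})\ln\frac1\varepsilon$ |
| SOREL | smooth, Lipschitz | $\nu=0$ | $nG/(\mu\sqrt\varepsilon)+\kappa$ |
| Full-batch prox-linear | smooth | $\nu\ge0$ | $n\sqrt\kappa\ln\frac1\varepsilon$ |
| **Theorem 1(a)** | quadratic | $\nu\ge0$ | $(n+\sqrt{n\kappa_\sigma\kappa})\ln\frac1\varepsilon$ |
| **Theorem 1(b)** | quadratic, with sketches | $\nu\ge0$ | $(n+\sqrt{n\kappa})\ln\frac1\varepsilon$ |

## 2 Preliminaries and Related Works

### 2.1 Assumptions and Oracles

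Norms are Euclidean and $n\ge2$. Except in Corollary 1, we assume the following.

- Each $\ell_i$ is quadratic, with Hessian $0\preceq H_i\preceq LI$. Its linear and constant terms are arbitrary.
- $g$ is proper, lower semicontinuous and $\mu$-strongly convex, and $\kappa:=L/\mu\ge1$.
- $D(\cdot\|1_n/n)$ is convex, continuous and nonnegative on $\mathcal P(\sigma)$, and vanishes at $1_n/n$.

Strongly convex losses with a merely convex NDR are included. Since the weights sum to one, $\frac\mu2\|w\|^2$ can be moved from every loss into $g$.

The algorithms know $\mathcal R$, $g$, $L$ and $\mu$. A **gradient query** returns $(\ell_i(w),\nabla\ell_i(w))$ for a chosen pair $(i,w)$. A **sketch query** returns a fresh sample from $\mathcal N(0,H_i)$. For least squares this is $X_i^\top\xi$ with $\xi$ standard Gaussian. Computation on stored answers is exact and is not counted.

The function $\mathcal R$ is convex and nondecreasing in each coordinate, and $\mathcal R(l+c1_n)=\mathcal R(l)+c$. Put

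$$\mathcal L(w,q):=q^\top\ell(w)-\nu D(q\|1_n/n)+g(w).$$

By the minimax theorem, $\mathcal L$ has a saddle point $(w^*,q^*)$ with value $F^*=F(w^*)$. Write $e_i(v):=\frac12v^\top H_iv$. The tangent plane of $\ell_i$ at $x$ is

$$a_i^x(w):=\ell_i(x)+\nabla\ell_i(x)^\top(w-x)=\ell_i(w)-e_i(w-x).\tag{2}$$

We collect these into vectors $e(v)$ and $a^x(w)$. Note that $\|H_iv\|^2\le2Le_i(v)$.

### 2.2 Bias and Variance Reduction

LSVRG (Mehta et al., 2023), PROSPECT (Mehta et al., 2024a) and DRAGO (Mehta et al., 2024b) control errors in the weights through the strong convexity of the DSR. SOREL (Ge & Jiang, 2025) allows $\nu=0$ by damping the weight updates, and has a sublinear guarantee.

PSG-SRM adds a proximal step to PROSPECT. Its stated iteration count involves the conditioning only inside a logarithm. By Proposition 1 below, such a count cannot hold uniformly in $\kappa$. We use the model of that paper but none of its estimates.

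### 2.3 Prox-linear and Primal-Dual Approaches

Prox-linear methods replace the losses by tangent planes and keep $\mathcal R$ and $g$ exact. With full passes they converge linearly without smoothing (Nesterov, 2004, Section 2.3; Lan & Zhang, 2023). We follow their convention for counting queries. Their variance-reduced versions (Zhang & Xiao, 2022; Wu & Grimmer, 2024) address stationarity in nonconvex problems.

For the maximum of general smooth losses on the unit ball, Carmon et al. (2021) prove a lower bound of order $n(L/\varepsilon)^{1/3}+\sqrt{nL/\varepsilon}$ gradient queries. Carmon et al. (2024) match it for large $n$. Thus, without further structure, robustness does cost more than ERM. Other recent solvers use linear systems (Manoj & Patel, 2026) or semismooth Newton steps (Xiao et al., 2026).

We borrow several tools:

- tables of lower models, from MISO and Finito (Mairal, 2015; Defazio et al., 2014);
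- sampled primal-dual updates (Clarkson et al., 2012) and log-barrier mirror descent (Foster et al., 2016);
- approximate counting (Morris, 1978);
- rejection sampling to keep iterates independent of a sketch (Carmon et al., 2024);
- acceleration through inexact proximal points (Frostig et al., 2015; Lin et al., 2015).

Geometrically growing batches also appear in the multilevel gradient estimator of Levy et al. (2020). In our method the levels are time scales.

## 3 Methodology

In Sections 3.1–3.3, $g$ is $\lambda$-strongly convex for a sufficiently large $\lambda$, and $w^*$ is the corresponding solution. Section 3.4 removes this restriction.

### 3.1 Lower Models

Define

$$A:=\sum_iq_i^*H_i,\qquad\phi(v):=\tfrac12v^\top Av.$$

The algorithms do not know $A$. The following inequality involves only the fixed weights $q^*$, so it needs no continuity of the weights.

**Lemma 1.** *Let $m_i\le\ell_i$ be affine functions, and let $\hat w$ minimize $\mathcal R(m(w))+g(w)$. Then*

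$$\phi(\hat w-w^*)+\lambda\|\hat w-w^*\|^2\le q^{*\top}\big(\ell(\hat w)-m(\hat w)\big).\tag{3}$$

See Appendix A.1 for the proof.

### 3.2 Dyadic Tangent Tables

Lemma 1 requires lower models. We therefore cannot multiply a sampled correction by its inverse probability, as unbiased estimators do. A sample at rate $p$ supplies only a fraction $p$ of the curvature. The remedy is to use that sample for a fraction $p$ of the epoch.

Let $N=2^K$ be the least power of two with $N\ge8/\sigma_n$. For $0\le k<K$, a *level-$k$ interval* is a dyadic interval $I\subseteq\{1,\dots,N\}$ of length $2^{k+1}$. Its first and second halves are $I^-$ and $I^+$. Put $p_k=2^k/N$ and $\beta_k=1/(2k+2)$.

---

**Algorithm 1:** One epoch with dyadic tangent tables

**Require:** $z\in\mathbb R^d$.

1. Query every loss at $z$.
2. For $t=1,\dots,N$:
   - If $t$ is the first element of $I^+$ for a level-$k$ interval $I$, set
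   $$u_I=2^{-k}\sum_{s\in I^-}(w_s-z),\qquad x_I=z+\beta_ku_I.$$
   Include each $i$ in $S_I$ independently with probability $p_k$, and query these losses at $x_I$.
   - Form the table
   $$m_i=a_i^z+\frac1K\sum_{I:\ t\in I^+,\ i\in S_I}\big(a_i^{x_I}-a_i^z\big).$$
   - Compute $w_t=\arg\min_w\{\mathcal R(m(w))+g(w)\}$.

**Ensure:** $z^+=z+\frac1{2K^2}\big(\frac1N\sum_tw_t-z\big)$.

---

Each $t$ lies in at most $K$ second halves. Hence $m_i$ is a convex combination of tangent planes, and $m_i\le\ell_i$. Each level makes $n/2$ queries in expectation, so an epoch makes $n(1+K/2)$.

**Lemma 2** (Descent Property of Algorithm 1)**.** *Suppose $\lambda\ge\sigma_nL$. The Lyapunov function $V(z):=\phi(z-w^*)+\frac{3\lambda}8\|z-w^*\|^2$ satisfies*

$$\mathbb E[V(z^+)]\le\Big(1-\frac1{3K^2}\Big)V(z).\tag{4}$$

See Appendix A.2. The proof expands $\phi$ of the averaged displacement into diagonal terms and one cross term for each dyadic interval. Strong convexity absorbs the diagonal terms. The sample $S_I$ supplies the cross term of $I$.

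### 3.3 Sketched Sampling for Arbitrary Spectra

Now assume only $\lambda\ge L/n$. Suppose we know a number $\Delta>0$ with $F(z)-F^*\le\Delta$. Define

$$W:=\{w:\|w-z\|^2\le2\Delta/\lambda\},\qquad\mathcal K(w,q):=q^\top a^z(w)-\nu D(q\|1_n/n)+g(w).$$

Then $w^*\in W$. For positive vectors, let $B(p,p'):=\sum_i\big(p_i/p_i'-1-\ln(p_i/p_i')\big)$. The parameters, whose constants we have not optimized, are

$$M=10^4n\ln(1+n),\quad\Lambda=2\ln(100n^3M),\quad T=\lceil3n^2\Lambda M\rceil,$$

$$\gamma=\Delta/M,\quad\tau=100\gamma,\quad\eta=25/\lambda,\quad\zeta=n^{-2}.$$

---

**Algorithm 2:** One epoch with residual sampling

**Require:** $z\in\operatorname{dom}g$ and $\Delta$.

1. Query every loss at $z$. Set $w'=z$, $p'=(1/n+\zeta)1_n$, and counters $C=0_n$.
2. For $t=1,\dots,T$:
   - Compute the saddle point $(w_t,q_t)$ of
   $$\min_{w\in W}\max_{q\in\mathcal P(\sigma)}\ \frac1T\mathcal K(w,q)+\frac{\|w-w'\|^2}{2\eta}-\tau B(q+\zeta1_n,p').$$
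   - Put $v_t=w_t-z$, $p_t=q_t+\zeta1_n$, and $s_i=\min\{\gamma/p_{t,i},\,(C_i+\gamma)/\Lambda\}$.
   - Select at most one index, choosing $i$ with probability $\pi_i=e_i(v_t)/(Ts_i)$.
   - If $i$ is selected, let $\hat e_t\in\mathbb R^n$ equal $s_i$ in coordinate $i$ and zero elsewhere, and let $\hat h_t=q_{t,i}s_iH_iv_t/e_i(v_t)$. Otherwise set both to zero.
   - Set $C\leftarrow C+\hat e_t$ and $w'\leftarrow w_t-\eta\hat h_t$. Set $1/p_j'\leftarrow1/p_{t,j}-\hat e_{t,j}/\tau$ for all $j$.

**Ensure:** $z^+=z+\frac1{8T}\sum_tv_t$.

---

On $W$ we have $e_i(v_t)\le n\Delta$. Also $s_i\ge\gamma/\Lambda$, so $\sum_i\pi_i\le1/3$. The vector $p'$ stays positive because $p_{t,i}s_i\le\tau/100$.

The first term in $s_i$ keeps the weight updates small. The second keeps every counter from greatly underestimating its residual, even if that loss has had negligible weight so far.

**Lemma 3** (Descent Property of Algorithm 2)**.** *If $\lambda\ge L/n$ and $F(z)-F^*\le\Delta$, then $\mathbb E[F(z^+)-F^*]\le0.95\Delta$. The expected number of selections is at most*

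$$M':=17M+2n\Lambda\ln(1+nM)=\mathcal O(n\ln^2n).$$

See Appendix A.3. As written, the selection step needs all $n$ residuals $e_i(v_t)$. Sketches let us simulate it at constant expected cost per selection.

**Lemma 4.** *Under the assumptions of Lemma 3, there is a procedure that makes $\mathcal O(n\ln^2n)$ gradient and sketch queries and, with probability at least $1/100$, returns a point with $F(z^+)-F^*\le0.98\Delta$. Its query bound holds on every run, even if $\Delta$ is not a valid bound on the gap.*

See Appendix A.4.

### 3.4 Convergence Analysis and Computational Cost

For $\rho>0$, let $P(y):=\arg\min_w\{F(w)+\frac\rho2\|w-y\|^2\}$. This subproblem has the form (1) with a $\rho$-strongly convex regularizer. We use the following version of the accelerated proximal point method.

**Lemma 5.** *Let $s=\sqrt{\mu/(\mu+\rho)}$ and $\delta=s^3/32$. Suppose a solver maps any $y$ to a point $w$ with $\mathbb E\|w-P(y)\|^2\le\delta\|y-P(y)\|^2$. From any $w_0$, $t$ calls to the solver produce $v$ with*

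$$\mathbb E\|v-w^*\|^2\le2s^{-2}(1-s/4)^{2t}\|w_0-w^*\|^2.$$

See Appendix A.5.

**Theorem 1** (Convergence Theorem)**.** *Assume the conditions of Section 2.1, so that the losses are convex quadratics. For every spectrum $\sigma$, shift cost $\nu\ge0$, starting point $w_0$ and $\varepsilon\in(0,1/2]$, one can compute $w$ with*

$$\frac\mu2\mathbb E\|w-w^*\|^2\le\mathbb E[F(w)-F^*]\le\varepsilon\cdot\frac\mu2\|w_0-w^*\|^2\tag{5}$$

*using either of the following budgets:*

*(a) $\mathcal O\big((n+\sqrt{n\kappa_\sigma\kappa})\ln^4(n\kappa)\ln(\kappa/\varepsilon)\big)$ gradient queries in expectation;*

*(b) $\mathcal O\big((n+\sqrt{n\kappa})\ln^4(n\kappa)\ln(\kappa/\varepsilon)\big)$ gradient and sketch queries.*

*The implied constants are absolute.*

See Appendix A.6. The proof does not use the symmetry of $\mathcal P(\sigma)$. It applies to every compact convex uncertainty set in the simplex, with $\sigma_n$ replaced by the largest admissible weight.

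We have $\kappa_\sigma\le1/p$ for $p$-CVaR, $\kappa_\sigma\le b$ for the $b$-extremile, and $\kappa_\sigma\le\varsigma/(1-e^{-\varsigma})$ for $\varsigma$-ESRM. With these parameters fixed, part (a) needs polylogarithmically many passes per digit whenever $\kappa=\mathcal O(n)$. Part (b) gives the same conclusion for all spectra.

The arithmetic cost is larger than the query count. An epoch of Algorithm 1 solves $N\le16/\sigma_n$ instances of (1) with affine losses. An epoch of Algorithm 2 solves $\mathcal O(n^3\ln^2n)$ saddle-point problems. None of these subproblems accesses the losses.

Call a method *gradient-span* if its query points and output lie in the linear span of the gradients already returned. It may choose indices using any side information, including sketches. Both of our methods are gradient-span when $w_0=0$ and $g=\frac\mu2\|\cdot\|^2$.

**Proposition 1.** *Let $g=\frac\mu2\|\cdot\|^2$ and $\varepsilon<1/4$. Fix any $\sigma$, $\nu$, $\kappa$ and query budget $Q\ge1$. There is a least-squares instance, in sufficiently high dimension, on which a gradient-span method with at most $Q$ gradient queries can achieve $\|w-w^*\|^2\le\varepsilon\|w^*\|^2$ only if*

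$$Q\ge\max\Big\{\frac n2,\ \frac{\sqrt{n\kappa}}{16}\ln\frac1{4\varepsilon}\Big\}.$$

See Appendix A.7. The instance is the usual one for ERM (Agarwal & Bottou, 2015; Lan & Zhou, 2018). We only observe that its solution does not depend on $\sigma$ or $\nu$.

Finally, a trust-region argument in the style of Karimireddy et al. (2018) extends Theorem 1 beyond quadratics.

**Corollary 1.** *Keep the assumptions on $g$ and $D$. Let the losses be twice continuously differentiable, with $0\preceq\nabla^2\ell_i\preceq LI$ and*

$$\nabla^2\ell_i(w')\preceq2\nabla^2\ell_i(w)\quad\text{whenever }\|w-w'\|\le r.$$

*Let $w_0\in\operatorname{dom}g$, and suppose that $\{F\le F(w_0)\}$ lies within distance $R$ of $w^*$. Then $\mathbb E[F(w)-F^*]\le\varepsilon(F(w_0)-F^*)$ can be achieved with*

$$\tilde{\mathcal O}\big((1+R/r)(n+\sqrt{n\kappa_\sigma\kappa})\ln(1/\varepsilon)\big)$$

*gradient queries and Hessian-vector products in expectation. If samples from $\mathcal N(0,\nabla^2\ell_i(z))$ can also be queried at any $z$, the factor $\kappa_\sigma$ can be dropped.*

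See Appendix A.8. Averages of multinomial logistic losses with feature norms at most $X$ satisfy the stability condition with $r=(\ln2)/(2X)$.

## 4 Conclusion and Discussion

For quadratic losses, fast linear convergence in the number of queries does not require the DSR. Uniform sampling reaches the ERM complexity up to logarithms for spectra with bounded $\kappa_\sigma$. Sketched sampling does so for all spectra. Both allow any convex NDR and need no bound on the gradients.

The results are theoretical and concern queries or communication. They matter when the losses are expensive and their Hessians have high rank. If every loss comes from a single observation in a linear model, $\mathcal O(n)$ queries already reveal the whole problem.

We do not prove a matching running time, a lower bound outside the gradient-span class, or either upper bound for arbitrary smooth losses. We also do not determine whether sketches are necessary for concentrated spectra.

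# A Theoretical Details

## A.1 Proof of Lemma 1

The model is $\lambda$-strongly convex, and $m(w^*)\le\ell(w^*)$. Therefore

$$\mathcal R(m(\hat w))+g(\hat w)+\tfrac\lambda2\|\hat w-w^*\|^2\le\mathcal R(m(w^*))+g(w^*)\le F^*.$$

Choosing $q=q^*$ in the definition of $\mathcal R$ gives

$$\mathcal R(m(\hat w))+g(\hat w)\ge\mathcal L(\hat w,q^*)-q^{*\top}(\ell(\hat w)-m(\hat w)).$$

The point $w^*$ minimizes $\mathcal L(\cdot,q^*)$, which is a quadratic with Hessian $A$ plus a $\lambda$-strongly convex function. Hence

$$\mathcal L(\hat w,q^*)\ge F^*+\phi(\hat w-w^*)+\tfrac\lambda2\|\hat w-w^*\|^2.$$

Combining the three inequalities gives (3). $\square$

## A.2 Proof of Lemma 2

Write $v_t=w_t-z$, $v^*=w^*-z$ and $A_I=\sum_{i\in S_I}q_i^*H_i$. In sums over $I$, $k$ denotes the level of $I$.

**One step.** By (2), $a_i^{z+x}(z+v)-a_i^z(z+v)=x^\top H_iv-e_i(x)$. Thus the right side of (3) at step $t$ is $\phi(v_t)-\Gamma_t$, where

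$$\Gamma_t=\frac1K\sum_{I:\,t\in I^+}\Big(\beta_ku_I^\top A_Iv_t-\frac{\beta_k^2}2u_I^\top A_Iu_I\Big).$$

Expanding $\phi(v_t-v^*)$ in (3) gives

$$\lambda\|v_t-v^*\|^2+\Gamma_t\le v_t^\top Av^*-\phi(v^*).\tag{6}$$

**Sampling error.** The vector $u_I$ is determined before $S_I$ is drawn. Conditionally on that history, $\mathbb EA_I=p_kA$. So $\xi_I:=(A_I-p_kA)u_I$ has mean zero, and

$$\mathbb E\|\xi_I\|^2\le p_k\sum_i(q_i^*)^2\|H_iu_I\|^2\le2p_k\sigma_nL\,\phi(u_I)\le2p_k\lambda\,\phi(u_I).\tag{7}$$

The iterate $v_t$ does depend on $S_I$, so we split

$$u_I^\top A_Iv_t=p_ku_I^\top Av_t+\xi_I^\top v^*+\xi_I^\top(v_t-v^*).$$

The middle term has mean zero. For the last term, Young's inequality gives

$$\beta_k\xi_I^\top(v_t-v^*)\ge-\frac\lambda2\|v_t-v^*\|^2-\frac{\beta_k^2}{2\lambda}\|\xi_I\|^2.$$

There are at most $K$ terms in $\Gamma_t$. Hence (6) and (7) imply

$$\mathbb E\Big[\frac\lambda2\|v_t-v^*\|^2+\frac1K\sum_{I:\,t\in I^+}p_k\big(\beta_ku_I^\top Av_t-2\beta_k^2\phi(u_I)\big)\Big]\le\mathbb E[v_t^\top Av^*]-\phi(v^*).\tag{8}$$

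**Telescoping over levels.** For a dyadic interval $J$, put $b_J=\frac1N\sum_{t\in J}v_t$. Define

$$Y_k=\sum_{|J|=2^k}\phi(b_J),\qquad\bar v=\frac1N\sum_tv_t,\qquad\Omega=\frac1N\sum_t\|v_t-v^*\|^2.$$

Then $p_ku_I=b_{I^-}$ and $Y_K=\phi(\bar v)$. Summing over the level-$k$ intervals,

$$\sum_Ib_{I^-}^\top Ab_{I^+}=Y_{k+1}-Y_k,\qquad\sum_I\phi(b_{I^-})\le Y_k.$$

Average (8) over $t$. The sum over $I$, without its factor $1/K$, becomes

$$\begin{aligned}\sum_I\big(\beta_kb_{I^-}^\top Ab_{I^+}-2\beta_k^2\phi(b_{I^-})\big)&\ge\sum_{k=0}^{K-1}\big(\beta_k(Y_{k+1}-Y_k)-2\beta_k^2Y_k\big)\\&\ge\frac{Y_K}{2K}-Y_0.\end{aligned}$$

The last step uses $Y_k\ge0$, $\beta_0+2\beta_0^2=1$, and $\beta_{k-1}-\beta_k=\frac1{2k(k+1)}\ge2\beta_k^2$.

Since $A\preceq LI$ and $L/N\le\lambda/8$,

$$Y_0\le\frac L{2N^2}\sum_t\|v_t\|^2\le\frac\lambda8\big(\Omega+\|v^*\|^2\big).$$

With $\omega=1/(2K^2)$, we obtain

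$$\mathbb E\Big[\frac{3\lambda}8\Omega+\omega\phi(\bar v)-\bar v^\top Av^*+\phi(v^*)\Big]\le\frac\lambda8\|v^*\|^2.\tag{9}$$

**The new center.** We have $z^+-w^*=\omega\bar v-v^*$. Therefore

$$\phi(z^+-w^*)=(1-\omega)\phi(v^*)+\omega\big(\omega\phi(\bar v)-\bar v^\top Av^*+\phi(v^*)\big),$$

and by convexity, $\|z^+-w^*\|^2\le(1-\omega)\|v^*\|^2+\omega\Omega$. By (9),

$$\mathbb EV(z^+)\le(1-\omega)V(z)+\frac{\omega\lambda}8\|v^*\|^2\le\Big(1-\frac{2\omega}3\Big)V(z).\qquad\square$$

## A.3 Proof of Lemma 3

Put $\bar w=\frac1T\sum_tw_t$, $\bar e=\frac1T\sum_te(v_t)$ and $Z=\frac1T\sum_t\mathbb E[q_t^\top e(v_t)]$. Unless stated otherwise, $C$ denotes the final counters. We compare with the midpoint $w^\circ=(z+w^*)/2\in W$, and write $v^\circ=w^\circ-z$.

**A pathwise inequality.** Fix $q\in\mathcal P(\sigma)$ and let $p=q+\zeta1_n$. Let $w'_t,p'_t$ be the values of $w',p'$ after step $t$. The optimality conditions of the saddle-point step give

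$$\frac{\mathcal K(w_t,q)-\mathcal K(w^\circ,q_t)}T\le\frac{\|w^\circ-w'_{t-1}\|^2-\|w^\circ-w_t\|^2}{2\eta}+\tau\big(B(p,p'_{t-1})-B(p,p_t)\big).$$

The two explicit updates satisfy

$$\hat h_t^\top(w_t-w^\circ)=\frac{\|w^\circ-w_t\|^2-\|w^\circ-w'_t\|^2}{2\eta}+\frac\eta2\|\hat h_t\|^2,$$

$$\hat e_t^\top(q-q_t)=\tau\big(B(p,p_t)-B(p,p'_t)+B(p_t,p'_t)\big).$$

Let $x=p_t^\top\hat e_t/\tau\le1/100$. At most one coordinate changes, so

$$\tau B(p_t,p'_t)=\tau\big(-x-\ln(1-x)\big)\le\tau x^2\le p_t^\top\hat e_t/100.$$

The initial distances satisfy

$$\frac{\|v^\circ\|^2}{2\eta}\le\frac\Delta{100},\qquad\tau B(p,p'_0)=\tau\sum_i\ln\frac{1/n+\zeta}{p_i}\le\tau n\ln(1+n)=\frac\Delta{100}.$$

Add the three one-step relations, sum over $t$, use convexity in $w$, and maximize over $q$. For $U:=\mathcal R(a^z(\bar w)+C)+g(\bar w)$, this gives

$$U\le\frac\Delta{50}+\sum_t\Big(\frac{\mathcal K(w^\circ,q_t)}T+q_t^\top\hat e_t+\hat h_t^\top(w^\circ-w_t)+\frac\eta2\|\hat h_t\|^2+\frac{p_t^\top\hat e_t}{100}\Big).\tag{10}$$

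**Expectations.** Note that $e_i(v)=0$ implies $H_iv=0$. Conditionally on the history before the selection at step $t$,

$$\mathbb E\hat e_t=\frac{e(v_t)}T,\qquad\mathbb E\hat h_t=\frac1T\sum_iq_{t,i}H_iv_t,\qquad\mathbb E\|\hat h_t\|^2\le\frac{2L}T\sum_iq_{t,i}^2s_i\le\frac{2L\gamma}T.$$

So $T$ times the conditional mean of the first three terms in the sum in (10) is

$$\mathcal L(w^\circ,q_t)-q_t^\top e(v^\circ-v_t).$$

For quadratics, $\ell(w^\circ)=\frac12(\ell(z)+\ell(w^*))-e(v^\circ)$. Hence

$$\mathcal L(w^\circ,q_t)\le F^*+\Delta/2-q_t^\top e(v^\circ).$$

We also have $e(v^\circ)+e(v^\circ-v_t)\ge e(v_t)/2$, $\ \zeta\sum_ie_i(v_t)\le\Delta$, and $\eta L\gamma\le\Delta/400$. Substituting these bounds into (10),

$$\mathbb EU\le F^*+\frac\Delta2-\frac Z2+\frac\Delta{50}+\frac\Delta{400}+\frac{Z+\Delta}{100}=F^*+0.5325\Delta-0.49Z.\tag{11}$$

**Accuracy of the counters.** Fix $i$ and $x\ge\gamma$. While counter $i$ is at most $x$, its increments satisfy $s_i\le b:=2x/\Lambda$. Since $1-\exp(-u)\ge0.63u$ on $[0,1]$, at such a step the conditional expectation satisfies

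$$\mathbb E\exp(-\hat e_{t,i}/b)\le\exp\big(-0.63\,e_i(v_t)/(Tb)\big).$$

Consequently

$$\exp\Big(\frac1b\sum_{j\le t}\big(0.63\,e_i(v_j)/T-\hat e_{j,i}\big)\Big),$$

stopped when the counter first exceeds $x$, is a supermartingale. By Markov's inequality,

$$\Pr[C_i\le x,\ \bar e_i>4x]\le\exp(-1.52x/b)\le\exp(-\Lambda/2).$$

Apply this to all $i$ and all $x\in\{\gamma,2\gamma,4\gamma,\dots\}$. Since $\bar e_i\le n\Delta=nM\gamma$, at most $nM$ values of $x$ give a nonempty event. The union of these events has probability at most $n^2M\exp(-\Lambda/2)=1/(100n)$.

Outside this union, take the least such $x$ with $x\ge C_i$. It is at most $2C_i+\gamma$, so $\bar e_i\le8C_i+4\gamma$. Thus $\Theta:=\max_i(\bar e_i/8-C_i)_+$, which never exceeds $n\Delta$, satisfies

$$\mathbb E\Theta\le\gamma/2+\Delta/100\le0.011\Delta.\tag{12}$$

**Descent.** Jensen's inequality gives $e(\bar w-z)\le\bar e$. Therefore

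$$\ell(z^+)=\tfrac78\ell(z)+\tfrac18\big(a^z(\bar w)+\tfrac18e(\bar w-z)\big)\le\tfrac78\ell(z)+\tfrac18\big(a^z(\bar w)+C+\Theta1_n\big).$$

It follows that $F(z^+)\le\frac78F(z)+\frac18(U+\Theta)$. By (11) and (12),

$$0\le\mathbb E[F(z^+)-F^*]\le\frac{7.55\Delta-0.49Z}8.$$

This proves the descent bound, and also shows that $Z\le16\Delta$.

**Number of selections.** The expected number of selections with $s_i=\gamma/p_{t,i}$ is at most

$$\frac1{T\gamma}\sum_t\mathbb E[p_t^\top e(v_t)]\le\frac{Z+\Delta}\gamma\le17M.$$

Every other selection of $i$ multiplies the current value of $C_i+\gamma$ by $1+1/\Lambda$. There are at most $2\Lambda\ln(1+C_i/\gamma)$ such selections. Since $\mathbb EC_i=\mathbb E\bar e_i\le n\Delta$, Jensen's inequality bounds their expected number by $2\Lambda\ln(1+nM)$. Summing over $i$ gives $M'$. $\square$

## A.4 Proof of Lemma 4

For each $i$, draw $k=\lceil32\ln(200nT)\rceil$ sketches $\xi_{ij}\sim\mathcal N(0,H_i)$, and put

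$$\tilde e_i(v)=\frac1k\sum_j(\xi_{ij}^\top v)^2.$$

For fixed $v$, this is distributed as $2e_i(v)\chi_k^2/k$. The standard bound $\Pr[|\chi_k^2/k-1|>1/2]\le2\exp(-k/32)$ shows that

$$e_i(v)\le\tilde e_i(v)\le3e_i(v)\quad\text{for all }i\tag{13}$$

fails with probability at most $1/(100T)$.

Implement the selection at step $t$ as follows.

1. Propose at most one index, choosing $i$ with probability $\tilde e_i(v_t)/(Ts_i)$.
2. Query that loss at $w_t$. Together with its stored tangent plane at $z$, this gives $e_i(v_t)$ and $H_iv_t$.
3. Accept with probability $\min\{1,e_i(v_t)/\tilde e_i(v_t)\}$.

Abort and return $z$ if the proposal probabilities sum to more than one, or if the number of proposals would exceed $300M'$. Every run makes at most $n+nk+300M'=\mathcal O(n\ln^2n)$ queries.

Ignore the cap for now. Whenever (13) holds at $v_t$, the proposal probabilities sum to at most one, and the accepted index has exactly the law $\pi$. Generate a run of Algorithm 2 independently of the sketches. Conditionally on the sketches, couple the implementation with that run so that the two agree until (13) first fails on its trajectory. By independence and a union bound over $t$, such a failure has probability at most $1/100$.

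The expected number of proposals before a failure is at most $3M'$, by Lemma 3. So the cap is exceeded before a failure with probability at most $1/100$.

Finally, Lemma 3 and Markov's inequality show that the gap of Algorithm 2 exceeds $0.98\Delta$ with probability at most $0.95/0.98<0.97$. The implementation therefore succeeds with probability at least $1-0.97-0.02=1/100$. $\square$

## A.5 Proof of Lemma 5

The Moreau envelope $h(y)=\min_w\{F(w)+\frac\rho2\|w-y\|^2\}$ is $\rho$-smooth and $m$-strongly convex, where $m=\rho s^2$. It has minimizer $w^*$, minimum $F^*$ and gradient $\nabla h(y)=\rho(y-P(y))$.

Start from $x=v=w_0$. In each step, call the solver at $y=(x+sv)/(1+s)$ to obtain $w$, and set

$$G=\rho(y-w),\qquad x^+=y-G/\rho,\qquad v^+=(1-s)v+sy-(s/m)G.$$

Let $\mathcal E=h(x)-F^*+\frac m2\|v-w^*\|^2$.

First suppose $G=\nabla h(y)$, which is Nesterov's method. Smoothness gives $h(x^+)\le h(y)-\|G\|^2/(2\rho)$. Expanding $\|v^+-w^*\|^2$ and using $s(v-y)=y-x$,

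$$\begin{aligned}\mathcal E^+\le{}&(1-s)\Big(h(y)+G^\top(x-y)-F^*+\frac m2\|v-w^*\|^2\Big)\\&+s\Big(h(y)+G^\top(w^*-y)+\frac m2\|y-w^*\|^2-F^*\Big)\le(1-s)\mathcal E.\end{aligned}$$

Now let $G=\nabla h(y)+\xi$. Since $\|\nabla h\|^2\le2\rho(h-F^*)$, the function $\sqrt{h-F^*}$ is $\sqrt{\rho/2}$-Lipschitz. The error $\xi$ therefore changes $\sqrt{\mathcal E^+}$ by at most

$$\Big(\frac{\|\xi\|^2}{2\rho}+\frac{s^2\|\xi\|^2}{2m}\Big)^{1/2}=\frac{\|\xi\|}{\sqrt\rho}.$$

Convexity and smoothness give

$$h(y)-F^*\le h(x)-F^*+\frac{s\rho}2\|v-w^*\|^2\le\mathcal E/s.$$

So, conditionally on $(x,v)$,

$$\mathbb E\|\xi\|^2/\rho\le\delta\|\nabla h(y)\|^2/\rho\le2\delta\mathcal E/s=s^2\mathcal E/16.$$

Minkowski's inequality now gives

$$(\mathbb E\mathcal E^+)^{1/2}\le\big(\sqrt{1-s}+s/4\big)(\mathbb E\mathcal E)^{1/2}\le(1-s/4)(\mathbb E\mathcal E)^{1/2}.$$

Initially $\mathcal E\le\rho\|w_0-w^*\|^2$, and always $\|v-w^*\|^2\le2\mathcal E/m$. The claim follows. $\square$

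## A.6 Proof of Theorem 1

We first record two facts for a $\lambda$-strongly convex regularizer. Both use

$$\mathcal R(a^y(w))\le\mathcal R(\ell(w))\le\mathcal R(a^y(w))+\tfrac L2\|w-y\|^2.$$

One pass at $y$ gives $y^\sharp:=\arg\min_w\{\mathcal R(a^y(w))+g(w)+\frac L2\|w-y\|^2\}$. Comparing with $w^*$,

$$F(y^\sharp)-F^*\le\tfrac L2\|y-w^*\|^2.\tag{14}$$

One pass at $z\in\operatorname{dom}g$ gives $\Delta(z):=F(z)-\min_w\{\mathcal R(a^z(w))+g(w)\}$, and

$$F(z)-F^*\le\Delta(z)\le(1+L/\lambda)(F(z)-F^*).\tag{15}$$

For the upper bound, let $\hat w$ attain the minimum. For $t\in[0,1]$,

$$F^*\le F(z+t(\hat w-z))\le F(z)-t\Delta(z)+\tfrac12\big(Lt^2-\lambda t(1-t)\big)\|\hat w-z\|^2.$$

Take $t=\lambda/(\lambda+L)$.

We now build the solver required by Lemma 5. In both parts it is applied to the subproblem defining $P(y)$, with $\lambda=\rho$. Our choices satisfy $L/n\le\rho\le L$, so $\ln(1/\delta)=\mathcal O(\ln(2\kappa))$.

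**Part (a).** Take $\rho=\max\{\mu,\sigma_nL\}$ and repeat Algorithm 1 from $z=y$. The function $V(z)$ lies between $\frac{3\rho}8\|z-P(y)\|^2$ and $2n$ times that quantity. By Lemma 2, $\lceil3K^2\ln(2n/\delta)\rceil$ epochs suffice. Since $K\le\log_2(16n)$, the solver makes $\mathcal O(n\ln^3n\ln(n\kappa))$ queries in expectation.

**Part (b).** Take $\rho=\max\{\mu,L/n\}$. In this paragraph, objective values and gaps refer to the subproblem. Start from $z_0=y^\sharp$. Its gap $\epsilon_0$ is at most $\frac L2\|y-P(y)\|^2$, by (14). Put $\Delta_j=0.98^j\Delta(z_0)$, and stop at once if $\Delta_0=0$.

In phase $j=1,\dots,J$, run the procedure of Lemma 4 independently $r$ times from $(z_{j-1},\Delta_{j-1})$. Evaluate each output with one pass. Let $z_j$ be the best of these outputs and $z_{j-1}$.

The gap never increases. Except with probability $J\cdot0.99^r$, the gap of $z_j$ is at most $\Delta_j$ for every $j$. By (15), the expected final gap is at most $\big((1+n)0.98^J+J\cdot0.99^r\big)\epsilon_0$. Strong convexity then gives

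$$\mathbb E\|z_J-P(y)\|^2\le n\big((1+n)0.98^J+J\cdot0.99^r\big)\|y-P(y)\|^2.$$

It suffices to take $J,r=\mathcal O(\ln(n/\delta))$. The solver makes $\mathcal O(n\ln^2n\ln^2(n\kappa))$ queries.

**Conclusion.** By Lemma 5, $\mathcal O(\sqrt{\rho/\mu}\ln(\kappa/\varepsilon))$ solver calls give $v$ with $\mathbb E\|v-w^*\|^2\le(\varepsilon/\kappa)\|w_0-w^*\|^2$. Return $v^\sharp$ for the original problem. Then (14) and strong convexity give (5).

Finally, $n\sqrt{\rho/\mu}$ equals $\max\{n,\sqrt{n\kappa_\sigma\kappa}\}$ in part (a) and $\max\{n,\sqrt{n\kappa}\}$ in part (b). $\square$

## A.7 Proof of Proposition 1

Let $t=\lceil2Q/n\rceil$. Split $w$ into $n$ blocks of length $2t$, and put

$$\ell_i(w)=\frac L8\Big((1-w_{i,1})^2+\sum_{j<2t}(w_{i,j}-w_{i,j+1})^2\Big).$$

These losses satisfy $0\preceq H_i\preceq LI$.

The ERM solution has identical blocks, and hence equal losses. We have $\mathcal R(l)\ge\frac1n\sum_il_i$, with equality for constant $l$. So the ERM solution also minimizes $F$, for every $\sigma$ and $\nu$.

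Its block $x$ solves $x_{j-1}-2x_j+x_{j+1}=(4n/\kappa)x_j$, with $x_0=1$ and $x_{2t+1}=x_{2t}$. Thus $x_j$ is proportional to $\cosh(\theta(2t+\frac12-j))$, where $2(\cosh\theta-1)=4n/\kappa$. In particular, $\theta\le2\sqrt{n/\kappa}$ and $x_{j+t}\ge\exp(-\theta t)x_j$ for $j\le t$. Therefore

$$\sum_{j>t}x_j^2\ge\tfrac12\exp(-2\theta t)\|x\|^2.$$

A gradient query to $\ell_i$ extends the reachable coordinates of block $i$ by at most one, and affects no other block. If $Q<n/2$, more than half the blocks remain zero, so the relative squared error exceeds $1/2$.

Otherwise $t\le4Q/n$, and at least half the blocks receive at most $t$ queries. The relative squared error is then at least

$$\tfrac14\exp(-2\theta t)\ge\tfrac14\exp\big(-16Q/\sqrt{n\kappa}\big).\qquad\square$$

## A.8 Proof of Corollary 1

At a point $z$ with $F(z)\le F(w_0)$, put $e_i(v)=\frac12v^\top\nabla^2\ell_i(z)v$. For $\|v\|\le r$, stability gives

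$$\tfrac12e(v)\le\ell(z+v)-a^z(z+v)\le2e(v).$$

Define $U(w)=\mathcal R(a^z(w)+2e(w-z))+g(w)$ for $\|w-z\|\le r$, and $U(w)=+\infty$ elsewhere. Then $F\le U$ and $U(z)=F(z)$. The function $U$ satisfies the assumptions of Section 2.1 with $2L$ in place of $L$. After one pass at $z$, a gradient query to one of its losses costs one Hessian-vector product.

Let $\alpha=\min\{1,r/R\}$ and $v=\alpha(w^*-z)$. Then

$$a^z(z+v/4)+2e(v/4)=\tfrac34\ell(z)+\tfrac14\big(a^z(z+v)+\tfrac12e(v)\big)\le\tfrac34\ell(z)+\tfrac14\ell(z+v).$$

Hence $\min U\le F(z)-\frac\alpha4(F(z)-F^*)$.

Apply Theorem 1 to $U$, starting from $z$ with accuracy $1/2$. By strong convexity, its output $w$ satisfies $\mathbb E[U(w)-\min U]\le\frac12(U(z)-\min U)$. Therefore

$$\mathbb E[F(w)-F^*]\le(1-\alpha/8)(F(z)-F^*).$$

Keep the better of $z$ and $w$, which costs one pass, and repeat $\lceil8\alpha^{-1}\ln(1/\varepsilon)\rceil$ times. Parts (a) and (b) of Theorem 1 give the two claimed bounds. $\square$

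For the multinomial logistic loss, the Hessian form is a variance of score changes under the predicted class probabilities. Moving $w$ by at most $r$ multiplies each probability by at most $\exp(2Xr)$, and hence the variance by at most the same factor. This gives the radius $r=(\ln2)/(2X)$ stated after the corollary.
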